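\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Two-way Partial AUC Maximization and\\ Non-smooth Coupled Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
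\maketitle

\begin{abstract}
The exact surrogate loss for two-way partial AUC (TPAUC) is usually minimized as a non-smooth compositional problem with one component for each of the $n$ positive examples. For non-convex problems of this form, Zhou, Wang, Thai and Yang (2025) reach a nearly $\epsilon$-stationary point in $O(n/(BS\epsilon^6))$ iterations, where $S$ and $B$ are batch sizes. Later $\epsilon^{-5}$ rates concern a smoothed objective or need further regularity. We prove three results. First, an anchored primal-dual method lowers the leading term to $O(n/(BS\epsilon^5))$ for the same problem class and the same stationarity measure. Second, this is optimal among all randomized algorithms when $\log(1/\epsilon)\lesssim n\lesssim\epsilon^{-2}$. Third, TPAUC is strictly easier than the general class. A multilevel sampling method needs $O(\epsilon^{-4})$ iterations in the non-convex case and $O(\epsilon^{-2})$ in the convex case, each with one pairwise subgradient and $O(\log^2(1/\epsilon))$ score evaluations in expectation. These two iteration bounds are optimal and do not depend on the number of examples.
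\end{abstract}

\section{Introduction}

Two-way partial AUC (TPAUC) evaluates a binary classifier on the part of the ROC curve where the true positive rate is at least $1-\theta_0$ and the false positive rate is at most $\theta_1$. Its surrogate loss pairs the lowest-scored positives with the highest-scored negatives. These examples are determined by the whole data set, so selecting them inside a mini-batch gives a biased gradient.

Zhu et al.~\cite{zhu} avoided the selection by attaching a threshold variable to every positive example. The result is a non-smooth finite-sum coupled compositional optimization (FCCO) problem. Zhou et al.~\cite{zhou} solved it with the methods STACO1 and STACO2, which take $O(n/(S\epsilon^2))$ iterations in the convex case and $O(n/(BS\epsilon^6))$ in the weakly convex case (their Theorems 4.3 and 4.5). Chen et al.~\cite{chen} then obtained $\epsilon^{-5}$ rates after smoothing the outer functions. They transfer this guarantee to the original objective only for smooth inner functions whose Jacobian has singular values bounded away from zero.

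Two questions remain. What is the complexity of non-smooth FCCO under the original stationarity measure? And is TPAUC as hard as the class in which it has been embedded? We answer both. Table~\ref{tab} gives a comparison.

\begin{table}[t]
\centering\small
\caption{Leading terms as $\epsilon\to0$. For TPAUC, $n$ is the number of positives. An iteration of TAMS uses one pairwise subgradient and $O(\log^2(1/\epsilon))$ scores in expectation. In the other rows an iteration uses $B$ samples for each of $S$ components.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Problem & Guarantee for & Iterations\\
\midrule
SONX \cite{hu} & non-convex FCCO & exact objective & $O(n/(B^{1/2}S\epsilon^6))$\\
STACO2 \cite{zhou} & non-convex FCCO & exact objective & $O(n/(BS\epsilon^6))$\\
ALEXR2 \cite{chen} & non-convex FCCO & smoothed objective & $\tilde O(n/(BS\epsilon^5)+1/\epsilon^5)$\\
APD (Theorem~\ref{thm:apd}) & non-convex FCCO & exact objective & $O(n/(BS\epsilon^5))$\\
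Lower bound (Theorem~\ref{thm:lb}) & non-convex FCCO & exact objective & $\Omega(n/(BS\epsilon^5))$\\
\midrule
SOTA \cite{zhu} & non-convex TPAUC & exact objective & $O(n/\epsilon^6)$\\
TAMS (Theorem~\ref{thm:ncvx}) & non-convex TPAUC & exact objective & $O(1/\epsilon^4)$\\
\midrule
STACO1 \cite{zhou} & convex TPAUC & exact objective & $O(n/(S\epsilon^2))$\\
TAMS (Theorem~\ref{thm:cvx}) & convex TPAUC & exact objective & $O(1/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We improve Theorem 4.5 of \cite{zhou} by a factor of $1/\epsilon$ on its whole problem class, keeping the speedup in both batch sizes. The algorithm, APD (\textbf{A}nchored \textbf{P}rimal-\textbf{D}ual), needs no smoothness and no regularity condition.
\item We prove a matching lower bound. It holds for all randomized algorithms, including those that reuse samples, and the hard instance has smooth inner functions.
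\item For TPAUC itself we give TAMS (\textbf{T}wo-way partial \textbf{A}UC \textbf{M}ultilevel \textbf{S}ubgradient). It removes the factor $n$ from both theorems of \cite{zhou} and lowers the non-convex exponent from $6$ to the optimal value $4$.
\end{itemize}

\section{Related Work}

\textbf{Two-way Partial AUC.} The closest works are \cite{zhu,hu,zhou}. They treat the exact surrogate with a general non-decreasing loss, and their bounds grow linearly in the number of positives. Shao et al.~\cite{shao} give an instance-wise reformulation that is specific to the square loss. TAMS builds on randomized multilevel Monte Carlo \cite{blanchet}, and especially on Levy et al.~\cite{levy}, who used it to optimize the conditional value-at-risk (CVaR) at a cost independent of the data size. We apply the multilevel correction to the selection weights of each class separately, and then draw a single pair from the resulting signed weights. The outer analysis follows Davis and Drusvyatskiy \cite{dd}.

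\textbf{Compositional Optimization.} Non-smooth weakly convex FCCO is studied in \cite{hu,chen}, and Wang and Yang \cite{wang} give upper and lower bounds for the convex case. For a convex function of one \emph{smooth} stochastic map, variance-reduced prox-linear methods already use $O(\epsilon^{-5})$ value samples \cite{zx,tran}. They track values with the SARAH/SPIDER recursion \cite{sarah,spider}, as we do. However, they rely on a linear model of the inner map, which is not accurate for non-smooth inner functions. Estimating a difference of values by a subgradient at a random point of a segment is a known device in non-smooth optimization \cite{jzhang}.

\textbf{Min-Max Optimization.} Like STACO2, APD uses the proximal scheme of Rafique et al.~\cite{rafique}. General stochastic nonconvex-concave problems have $\Omega(\epsilon^{-6})$ lower bounds for zero-respecting algorithms \cite{wu,song}. A recent bound for compositional min-max problems is also of order $\epsilon^{-6}$ or larger \cite{mzhang}. FCCO can be solved faster because its stochastic part is linear in the dual variable and each inner function can be queried separately. Our lower bound uses a chain of hidden random directions, as in \cite{carmon,arjevani}. The new ingredient is that each link is locked by a sign vector that must be learned from noisy inner functions.

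\subsection{Notations and Definitions}

A function $f$ on a closed convex set is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. We write $\xi\in\partial f(z)$ if $f(z')\ge f(z)+\ip{\xi}{z'-z}-\frac\rho2\|z'-z\|^2$ for all feasible $z'$. For $\gamma\le1/(2\rho)$, the Moreau envelope is $f_\gamma(z)=\min_{z'}\{f(z')+\|z'-z\|^2/(2\gamma)\}$, with the minimum over feasible $z'$, and $z^\dagger$ denotes the minimizer. We use three standard facts:
\[
\nabla f_\gamma(z)=(z-z^\dagger)/\gamma,\qquad \nabla f_\gamma\text{ is $1/\gamma$-Lipschitz},\qquad \xi\in\partial f(z)\ \Rightarrow\ \nabla f_\gamma(z+\gamma\xi)=\xi .
\]
A point $z$ is nearly $\epsilon$-stationary if $\|\nabla f_\gamma(z)\|\le\epsilon$.

\section{Multilevel and Anchored Algorithms for TPAUC Maximization}

Let $\cS_+$ and $\cS_-$ index the $n_+$ positive and $n_-$ negative examples. Let $h_w$ be the score function, with $w$ in a closed convex set $\cW$. For a non-decreasing loss $\ell$, put $\ell_{ij}(w)=\ell(h_w(x_j)-h_w(x_i))$ for $i\in\cS_+$ and $j\in\cS_-$. Order each class from \emph{hardest} to \emph{easiest}: positives by increasing score, negatives by decreasing score, and ties by index. Let $\theta_0=k_1/n_+$ and $\theta_1=k_2/n_-$ for positive integers $k_1,k_2$. Let $A_+(w)$ be the $k_1$ hardest positives and $A_-(w)$ the $k_2$ hardest negatives. The TPAUC loss is
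\begin{equation}\label{eq:L}
L(w)=\frac1{k_1k_2}\sum_{i\in A_+(w)}\sum_{j\in A_-(w)}\ell_{ij}(w).
\end{equation}

\begin{lem}\label{lem:max}
Let $\mathcal P_+$ and $\mathcal P_-$ be the sets of probability vectors on $\cS_+$ and $\cS_-$ with entries at most $1/k_1$ and $1/k_2$, respectively. Then $L(w)=\max_{p\in\mathcal P_+,\,q\in\mathcal P_-}\sum_{i,j}p_iq_j\ell_{ij}(w)$.
\end{lem}
\begin{proof}
For every $q$, the sum $\sum_jq_j\ell_{ij}(w)$ is non-increasing as $i$ goes from hardest to easiest. So the uniform vector on $A_+(w)$ is an optimal $p$ for every $q$. The same argument applies to $q$.
\end{proof}

The works \cite{zhu,hu,zhou} minimize instead the lifted objective
\begin{equation}\label{eq:lift}
F^{\rm lift}(w,s',s)=s'+\frac1{n_+\theta_0}\sum_{i\in\cS_+}\Big[s^{(i)}+\frac1{n_-\theta_1}\sum_{j\in\cS_-}[\ell_{ij}(w)-s^{(i)}]_+-s'\Big]_+ ,
\end{equation}
whose minimum over $(s',s)$ is $L(w)$. The theorems of \cite{zhou} are stated for the abstract FCCO problem
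\begin{equation}\label{eq:F}
\min_{z=(u,s)\in\cZ}\ F(z)=\frac1n\sum_{i=1}^nf_i\big(g_i(u,s^{(i)})\big),
\end{equation}
where $\cZ$ is the product of a closed convex set $\cU$ and $n$ closed intervals. As in \cite{zhou}, we use the norm $\|z\|^2=\|u\|_2^2+\|s\|_2^2/n$, take gradients in the associated inner product, and write $\Phi_\gamma$ for the Moreau envelope of $F$. With $z^{[i]}=(u,s^{(i)})$ we have $\|z\|^2=\frac1n\sum_i\|z^{[i]}\|_2^2$. We abbreviate $g_i(z^{[i]})$ to $g_i(z)$. A \emph{query} $(i,z)$ returns a stochastic value $\hat g_i(z)$ and a stochastic subgradient $\hat G_i(z)$ of $g_i$.

\subsection{Algorithms}

\textbf{TAMS for the TPAUC loss.} Fix a class and its level $\theta$. For a list $\cB$ of $m$ examples, possibly with repeats, define a probability vector $\mu(\cB)$ on the class as follows. Go through $\cB$ from hardest to easiest, giving each entry weight $1/(\theta m)$ until the total reaches $1$. The last entry used receives the remainder, and weights of copies are added. This is the usual biased mini-batch selection. Algorithm~\ref{alg:tams} corrects it with an occasional larger batch.

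\begin{algorithm}[t]
\caption{TAMS}\label{alg:tams}
\begin{algorithmic}[1]
\Function{Tail}{$\cS,\theta,w$}\Comment{all lists are i.i.d.\ uniform from $\cS$}
\State Draw a list $\cB_0$ of length $m_0=\lceil6J/\theta\rceil$ and set $a=\mu(\cB_0)$
\State Draw $l$ with $\Pr(l=r)=2^{-r}$ for $r=1,\dots,J$ and $\Pr(l=0)=2^{-J}$
\If{$l\ge1$}
\State Draw lists $\cB',\cB''$ of length $2^{l-1}m_0$, and let $\cB$ be their concatenation
\State $a\gets a+2^l\big(\mu(\cB)-\tfrac12\mu(\cB')-\tfrac12\mu(\cB'')\big)$
\EndIf
\State Draw $i$ with probability $|a_i|/\|a\|_1$ and \Return $(i,\ \mathrm{sign}(a_i)\|a\|_1)$
\EndFunction
\For{$t=0,\dots,T-1$}
\State $(i,\pi_+)\gets$ \Call{Tail}{$\cS_+,\theta_0,w_t$} and, independently, $(j,\pi_-)\gets$ \Call{Tail}{$\cS_-,\theta_1,w_t$}
\State $w_{t+1}=\mathrm{Proj}_{\cW}(w_t-\eta\hat G_t)$, where $\hat G_t=\pi_+\pi_-G_{ij}(w_t)$ and $G_{ij}(w_t)\in\partial\ell_{ij}(w_t)$
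\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{APD for general FCCO.} STACO2 spends order $\epsilon^{-4}$ samples per component in every proximal stage, because its dual variables must average out the noise in the inner values each time. APD keeps an \emph{anchor} $v_{t,i}\approx g_i(z_t)$ at the proximal center and samples only differences from it. For $z,z'\in\cZ$ let
\begin{equation}\label{eq:seg}
\delta_i(z,z';b)=\frac1b\sum_{r=1}^b\hat G_i\big(z+\tau_r(z'-z)\big)^\top(z'-z)^{[i]},
\end{equation}
with independent $\tau_r\sim\mathrm{Unif}[0,1]$ and fresh samples. The dual noise is then proportional to the distance from the center, and the proximal term absorbs it. So a stage needs only $O(\epsilon^{-2})$ steps. The anchors move once per stage and are recomputed every $q$ stages. Algorithm~\ref{alg:apd} gives the details, where $f_i^*$ is the convex conjugate of $f_i$.

\begin{algorithm}[t]
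\caption{APD}\label{alg:apd}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State If $q$ divides $t$, let $v_{t,i}$ be the mean of $N$ samples $\hat g_i(z_t)$, for all $i$
\State Otherwise let $v_{t,i}=v_{t-1,i}+\delta_i(z_{t-1},z_t;b)$, for all $i$
\State Set $z_{t,0}=z_t$ and choose $y^{(i)}_{t,0}\in\partial f_i(v_{t,i})$, for all $i$
\For{$k=0,\dots,K-1$}
\State For all $i$, let $\hat G_{k,i}$ be the mean of $B$ samples $\hat G_i(z_{t,k})$, and let $d_{k,i}=\delta_i(z_t,z_{t,k};B)$
\State $z_{t,k+1}=\argmin_{z\in\cZ}\big\{\frac1n\sum_iy^{(i)}_{t,k}\hat G_{k,i}^\top z^{[i]}+\frac1{2\gamma}\|z-z_t\|^2+\frac1{2\eta}\|z-z_{t,k}\|^2\big\}$
\State $y^{(i)}_{t,k+1}=\argmax_{y}\big\{y(v_{t,i}+d_{k,i})-f_i^*(y)-\frac1{2\alpha}(y-y^{(i)}_{t,k})^2\big\}$, for all $i$
\EndFor
\State $z_{t+1}=\frac1K\sum_{k=0}^{K-1}z_{t,k}$
\EndFor
\end{algorithmic}
\end{algorithm}

To compare with \cite{zhou}, we count as one \emph{iteration} a non-adaptive batch of at most $B$ queries for each of at most $S\le n$ components. A pass over all components is therefore charged $\lceil n/S\rceil$ iterations.

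\section{Analysis}

\subsection{Assumptions}

The results for TPAUC use only the following assumption.

\begin{asm}\label{asm:pair}
The loss $\ell$ is non-decreasing. Each $\ell_{ij}$ is $C$-Lipschitz and $\rho$-weakly convex on $\cW$, and $\|G_{ij}(w)\|\le C$.
\end{asm}

Let $R(w)=\max_{i,j}\ell_{ij}(w)-\min_{i,j}\ell_{ij}(w)$, let $R_0\ge R(w_0)$, and put $\bar R=R_0+8C^2\eta T$. This quantity enters only through a logarithm. We do not assume that the losses or the domain are bounded.

For problem (\ref{eq:F}) we use the setting of \cite[Assumptions 4.1, 4.2 and 4.4]{zhou}. We make explicit two conditions that the proofs there also use: $f_i$ is monotone, and the two partial subgradients form a joint subgradient.

\begin{asm}\label{asm:fg}
Each $f_i:\R\to\R$ is convex, non-decreasing and $C_f$-Lipschitz. Each $g_i$ is $\rho$-weakly convex, and is $C_g$-Lipschitz in $u$ and in $s^{(i)}$.
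\end{asm}

\begin{asm}\label{asm:or}
The value $\hat g_i(z)$ has mean $g_i(z)$ and variance at most $\sigma_0^2$, where $\sigma_0>0$. The mean of $\hat G_i(z)$ lies in $\partial g_i(z)$, and its $u$-block and $s^{(i)}$-block have norm at most $C_g$. The two blocks of $\hat G_i(z)$ have variance at most $\sigma_1^2$ and $\sigma_2^2$.
\end{asm}

We write $\Gamma_B^2=2C_g^2+(\sigma_1^2+\sigma_2^2)/B$ and $\Gamma=\Gamma_1$.

\subsection{Convex Case}

\begin{theorem}\label{thm:cvx}
Let Assumption~\ref{asm:pair} hold with $\rho=0$, and let $w^*\in\cW$ satisfy $\|w_0-w^*\|\le D$. Run TAMS with
\[
\eta=\frac{\epsilon}{24C^2},\qquad T=\Big\lceil\frac{36C^2D^2}{\epsilon^2}\Big\rceil,\qquad J=\Big\lceil2\log_2\Big(2+\frac{3\bar R}\epsilon\Big)\Big\rceil .
\]
Then $\E L(\frac1T\sum_{t<T}w_t)-L(w^*)\le\epsilon$. Each iteration uses one pairwise subgradient and, in expectation, $O((\theta_0^{-1}+\theta_1^{-1})J^2)$ scores.
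\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:cvx} for the proof. Taking $\ell(t)=t$, score $0$ for every positive, and score $f(w)$ for every negative gives $L=f$. So $T$ matches the classical lower bound for Lipschitz convex minimization \cite{ny}. The $\Omega(n/\epsilon^2)$ bound of \cite{wang} concerns general FCCO. It does not apply here, because all positives share one ranking of the negatives.

\subsection{Non-convex Case}

We begin with the general problem.

\begin{theorem}\label{thm:apd}
Let Assumptions~\ref{asm:fg} and~\ref{asm:or} hold. Let $\gamma\le1/(2C_f\rho)$, $F(z_0)-\inf F\le\Delta$, and $0<\epsilon\le\min\{C_fC_g,\sqrt{\Delta/\gamma}\}$. Run APD with
\begin{gather*}
T=\Big\lceil\frac{32\Delta}{\gamma\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{1280C_f^2\Gamma_B^2}{\epsilon^2}\Big\rceil,\qquad \eta=\frac{16\gamma}K,\qquad\alpha=\frac1{32\gamma\Gamma_B^2},\\
q=\Big\lceil\frac{\sigma_0}{\gamma\Gamma\epsilon}\Big\rceil,\qquad b=\Big\lceil\frac{64C_f^2\Gamma^2q}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\Big(\frac{64C_f\sigma_0}{\gamma\epsilon^2}\Big)^2\Big\rceil .
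\end{gather*}
Then $\E\|\nabla\Phi_\gamma(z_{\bar t})\|^2\le\epsilon^2$ for $\bar t$ uniform in $\{0,\dots,T-1\}$. The number of iterations is
\[
O\Big(\frac{nC_f^2\Gamma_B^2\Delta}{S\gamma\epsilon^4}+\frac{nC_f^2\sigma_0^2}{BS\gamma^2\epsilon^4}+\frac{nC_f^2\Gamma\sigma_0\Delta}{BS\gamma^2\epsilon^5}\Big).
\]
\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:apd} for the proof. The last term replaces the term $n\sigma_0^2/(BS\epsilon^6)$ of \cite{zhou}. The guarantee is also stronger than stationarity after smoothing the outer functions with parameter $\epsilon$, as in \cite{chen}. For example, smooth the hinge in $[\sqrt\epsilon\,u]_+-\sqrt\epsilon\,u/2$ in that way. The minimizer moves from $0$ to $\sqrt\epsilon/2$, where the Moreau gradient of the original function has order $\sqrt\epsilon$.

For TPAUC we can do better.

\begin{theorem}\label{thm:ncvx}
Let Assumption~\ref{asm:pair} hold, let $\gamma\le1/(2\rho)$, and let $L(w_0)-\inf L\le\Delta$. Run TAMS with
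\[
\eta=\frac{\gamma\epsilon^2}{48C^2},\qquad T=\Big\lceil\frac{288C^2\Delta}{\gamma\epsilon^4}\Big\rceil,\qquad J=\Big\lceil2\log_2\Big(2+\frac{6\bar R}{\gamma\epsilon^2}\Big)\Big\rceil .
\]
Then $\E\|\nabla L_\gamma(w_{\bar t})\|^2\le\epsilon^2$ for $\bar t$ uniform in $\{0,\dots,T-1\}$. Each iteration uses one pairwise subgradient and, in expectation, $O((\theta_0^{-1}+\theta_1^{-1})J^2)$ scores.
\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:ncvx} for the proof. Lemma~\ref{lem:lift} shows that the guarantee implies near stationarity for the lifted objective (\ref{eq:lift}), which is the criterion of \cite{zhou}. The thresholds are not needed for prediction, but one final pass over the data produces them.

Li and Pan \cite[Theorem 3.1]{lipan} consider $C$-Lipschitz, $\rho$-weakly convex functions $f$ with initial gap at most $\Delta$. They prove that, for all sufficiently small $\epsilon$, a randomized first-order method needs $2^{-29}\rho C^2\Delta/\epsilon^4$ queries in the worst case to reach $\|\nabla f_{1/(2\rho)}\|\le\epsilon$ with any fixed positive probability. By the embedding $L=f$ above, our $T$ with $\gamma=1/(2\rho)$ is optimal up to an absolute constant. For fixed $\theta_0,\theta_1$, the total number of evaluations is optimal up to a factor $O(J^2)$.

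\subsection{Lower Bound}

In the next theorem, an algorithm may choose components and feasible points adaptively and at random. It may also evaluate an earlier sample again at a new point, which counts as one query. Its output is a feasible point.

\begin{theorem}\label{thm:lb}
There are absolute constants $c,c',c''>0$ with the following property. Fix $C_g,\sigma_0,\sigma_1,\Delta>0$. Let $\epsilon$ be sufficiently small, and let $n$ be even with $c'\log(1/\epsilon)\le n\le c''C_g^2/\epsilon^2$. For every algorithm that makes at most
\[
c\,n\sigma_0\sigma_1\Delta/\epsilon^5
\]
queries, there is an instance of (\ref{eq:F}), in sufficiently high dimension, on which the output $\hat z$ satisfies $\|\nabla\Phi_{1/2}(\hat z)\|>2\epsilon$ with probability at least $4/5$. The instance satisfies Assumptions~\ref{asm:fg} and~\ref{asm:or} with $C_f=\rho=1$ and $\sigma_2=0$, and has $F(0)-\inf F\le\Delta$.
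\end{theorem}

\textbf{Remark.} See Appendix~\ref{app:lb} for the proof. An iteration contains at most $BS$ queries, so the leading term of Theorem~\ref{thm:apd} is tight in $n,B,S,\epsilon,\sigma_0$ and $\Delta$ in this range of $n$. When $\sigma_1\ge C_g$, it is tight up to an absolute constant. The instance does not use the variable $s$, so the bound also covers standard FCCO.

\section{Conclusion}

Non-smooth weakly convex FCCO has query complexity $\Theta(n\epsilon^{-5})$ for $\log(1/\epsilon)\lesssim n\lesssim\epsilon^{-2}$, and the upper bound holds for every $n$. The exact TPAUC loss needs only $\tilde\Theta(\epsilon^{-4})$ evaluations, so treating it as generic FCCO loses a factor of about $n/\epsilon$. We have not determined the FCCO complexity for other $n$, or whether the logarithms in the score count of TAMS are necessary. Our results are theoretical, and we report no experiments.

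\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{blanchet} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{chen} X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2025. arXiv:2506.02504.
\bibitem{dd} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
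\bibitem{hu} Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. arXiv:2310.03234, 2023.
\bibitem{levy} D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020. arXiv:2010.05893.
\bibitem{lipan} J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, version of November 2026.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{rafique} H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex--concave min--max optimization: provable algorithms and applications in machine learning. \emph{Optim. Methods Softw.}, 2022.
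\bibitem{shao} H. Shao, Q. Xu, Z. Yang, S. Bao, Q. Huang. Asymptotically unbiased instance-wise regularized partial AUC optimization: Theory and algorithm. \emph{NeurIPS}, 2022.
\bibitem{song} J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex-concave minimax optimization. arXiv:2610.01662, 2026.
\bibitem{tran} Q. Tran-Dinh, N. Pham, L. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. \emph{ICML}, 2020. arXiv:2002.07290.
\bibitem{wang} B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. \emph{ICML}, 2025.
\bibitem{wu} Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{jzhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
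\bibitem{zx} J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Math. Program.}, 2022. arXiv:2004.04357.
\bibitem{mzhang} M. Zhang, J. Wu, S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.
\bibitem{zhou} L. Zhou, B. Wang, M. T. Thai, T. Yang. Stochastic primal-dual double block-coordinate for two-way partial AUC maximization. \emph{TMLR}, 2025. arXiv:2505.21944.
\bibitem{zhu} D. Zhu, G. Li, B. Wang, X. Wu, T. Yang. When AUC meets DRO: Optimizing partial AUC for deep learning with non-convex convergence guarantee. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proof}

\subsection{Preliminary Lemmas}

The first lemma is the standard inequality for a proximal step.

\begin{lem}\label{lem:prox}
Let $\varphi$ be closed, proper and $\lambda$-strongly convex with $\lambda\ge0$. Let $z^+$ minimize $\ip Hz+\varphi(z)+\|z-z^-\|^2/(2\eta)$. Then for all $z$ in the domain of $\varphi$,
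\[
\ip H{z^--z}+\varphi(z^+)-\varphi(z)\le\frac{\|z-z^-\|^2-\|z-z^+\|^2}{2\eta}-\frac\lambda2\|z-z^+\|^2+\frac\eta2\|H\|^2 .
\]
\end{lem}
\begin{proof}
The minimized function is $(\lambda+1/\eta)$-strongly convex. Compare its values at $z$ and $z^+$, and use $\ip H{z^--z^+}\le\frac\eta2\|H\|^2+\frac1{2\eta}\|z^--z^+\|^2$.
\end{proof}

\begin{lem}[Segment estimator]\label{lem:seg}
Let Assumptions~\ref{asm:fg} and~\ref{asm:or} hold, and put $r=\|(z'-z)^{[i]}\|_2$. Then $\delta_i(z,z';b)$ has mean $g_i(z')-g_i(z)$, variance at most $\Gamma^2r^2/b$, and second moment at most $\Gamma_b^2r^2$.
\end{lem}
\begin{proof}
The function $\phi(\tau)=g_i(z+\tau(z'-z))$ is Lipschitz on $[0,1]$. Suppose it is differentiable at $\tau\in(0,1)$. The subgradient inequality in both directions along the segment gives $\phi'(\tau)=G^\top(z'-z)^{[i]}$ for every subgradient $G$ at that point. Integration gives the mean.

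Given the $\tau$'s, the estimator has mean at most $\sqrt2C_gr$ in absolute value, and variance at most $(\sigma_1^2+\sigma_2^2)r^2/b$. This gives the second moment. The variance bound follows from the case $b=1$ and independence.
\end{proof}

\begin{lem}[Tail sampler]\label{lem:tail}
Let $\theta|\cS|$ be a positive integer, and let $\mu^*$ be uniform on the set $A$ of the $\theta|\cS|$ hardest examples. Let $(i,\pi)$ be the output of \textsc{Tail}, and put $\bar\mu=\E[\pi\mathbf e_i]$, where $\mathbf e_i$ is the $i$-th unit vector. Then $\bar\mu$ is a probability vector with entries at most $1/(\theta|\cS|)$, and
\[
\|\bar\mu-\mu^*\|_1\le2^{-J/2},\qquad \E\pi^2\le4 .
\]
The expected number of sampled examples is $(J+1)m_0$.
\end{lem}
\begin{proof}
The entries of $a$ sum to $1$, so the last step of \textsc{Tail} is well defined and $\E[\pi\mathbf e_i\mid a]=a$. The expectation over $l$ telescopes. Hence $\bar\mu=\E\mu(\cB)$ for a list $\cB$ of length $2^Jm_0$, and $\bar\mu$ is a probability vector. In a list of length $m$, each copy of an example has weight at most $1/(\theta m)$, and the expected number of copies is $m/|\cS|$. This bounds the entries of $\bar\mu$.

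For a list $\cB$ of length $m$, let $\tilde\mu(\cB)$ give weight $1/(\theta m)$ to each entry that lies in $A$, and weight $0$ to the others. Both $\mu(\cB)$ and $\tilde\mu(\cB)$ fill an initial segment of the sorted list, so one dominates the other coordinatewise. Let $X\sim\mathrm{Bin}(m,\theta)$ be the number of entries in $A$. Then
\begin{equation}\label{eq:bin}
\|\mu(\cB)-\tilde\mu(\cB)\|_1=\Big|1-\frac X{\theta m}\Big|,\qquad \E\|\mu(\cB)-\tilde\mu(\cB)\|_1^2\le\frac1{\theta m}.
\end{equation}
Since $\E\tilde\mu(\cB)=\mu^*$, we get $\|\bar\mu-\mu^*\|_1\le(\theta2^Jm_0)^{-1/2}\le2^{-J/2}$.

If $\cB$ has halves $\cB'$ and $\cB''$, then $\tilde\mu(\cB)=\frac12\tilde\mu(\cB')+\frac12\tilde\mu(\cB'')$. By (\ref{eq:bin}) and Minkowski's inequality,
\[
\E\big\|\mu(\cB)-\tfrac12\mu(\cB')-\tfrac12\mu(\cB'')\big\|_1^2\le\frac{(1+\sqrt2)^2}{\theta m}\le\frac6{\theta m}.
\]
Therefore $\E\|a-\mu(\cB_0)\|_1^2\le\sum_{l=1}^J2^{-l}\,4^l\cdot6/(\theta2^lm_0)\le1$, and $\E\pi^2=\E\|a\|_1^2\le4$. The expected number of samples is $m_0+\sum_{l=1}^J2^{-l}2^lm_0$.
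\end{proof}

\begin{lem}[Approximate subgradient]\label{lem:sub}
Under Assumption~\ref{asm:pair}, $L$ is $\rho$-weakly convex. In TAMS let $\bar G_t=\E[\hat G_t\mid w_t]$ and $\beta_t=2^{-J/2}R(w_t)$. Then $\E[\|\hat G_t\|^2\mid w_t]\le16C^2$, and $\E\beta_t\le2^{-J/2}\bar R$ for $t<T$. Moreover, for all $w\in\cW$,
\[
L(w)\ge L(w_t)+\ip{\bar G_t}{w-w_t}-\frac\rho2\|w-w_t\|^2-\beta_t .
\]
\end{lem}
\begin{proof}
Weak convexity follows from Lemma~\ref{lem:max}. Let $\bar\mu_\pm$ and $\mu^*_\pm$ be the vectors of Lemma~\ref{lem:tail} for the two classes at $w_t$, and let $P=\bar\mu_+\otimes\bar\mu_-$. The two calls are independent given $w_t$. This gives the second moment bound and $\bar G_t=\sum_{i,j}P_{ij}G_{ij}(w_t)$. Since $\bar\mu_\pm\in\mathcal P_\pm$, Lemma~\ref{lem:max} yields
\[
L(w)\ge\sum_{i,j}P_{ij}\ell_{ij}(w)\ge\sum_{i,j}P_{ij}\ell_{ij}(w_t)+\ip{\bar G_t}{w-w_t}-\frac\rho2\|w-w_t\|^2 .
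\]
The total variation distance between $P$ and $\mu_+^*\otimes\mu_-^*$ is at most $2^{-J/2}$. So the last sum is at least $L(w_t)-\beta_t$. Finally, $R$ is $2C$-Lipschitz and $\E\|w_t-w_0\|\le4C\eta t$, so $\E R(w_t)\le\bar R$.
\end{proof}

\subsection{Convex Case}\label{app:cvx}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
The projection is non-expansive, so Lemma~\ref{lem:sub} with $\rho=0$ gives
\[
\E\|w_{t+1}-w^*\|^2\le\E\|w_t-w^*\|^2-2\eta\,\E[L(w_t)-L(w^*)-\beta_t]+16\eta^2C^2 .
\]
Sum over $t$ and use the convexity of $L$. The expected error is at most $D^2/(2\eta T)+8\eta C^2+2^{-J/2}\bar R$, and each term is at most $\epsilon/3$. The cost per iteration follows from Lemma~\ref{lem:tail}.
\end{proof}

\subsection{Non-convex Case}

\subsubsection{Proof of Theorem~\ref{thm:apd}}\label{app:apd}

We first analyze one stage. Let $e_{t,i}=v_{t,i}-g_i(z_t)$ and $\bar e_t=\frac1n\sum_i|e_{t,i}|$. Put $M=C_f\Gamma_B$. Let $\E_t$ denote expectation given everything up to the choice of the anchors $v_{t,i}$.

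\begin{lem}[Descent Lemma]\label{lem:desc}
With the parameters of Theorem~\ref{thm:apd},
\[
\E_t\Big[F(z_{t+1})+\frac{\|z_{t+1}-z_t\|^2}{2\gamma}\Big]\le F(z_t)-\frac\gamma8\|\nabla\Phi_\gamma(z_t)\|^2+\frac{40\gamma M^2}K+2C_f\bar e_t .
\]
\end{lem}
\begin{proof}
Write $x_k=z_{t,k}$ and $y_k=y_{t,k}$. All sums over $k$ run from $0$ to $K-1$. Let $z^\dagger$ be the proximal point of $F$ at $z_t$, and put
\[
r=\|z^\dagger-z_t\|=\gamma\|\nabla\Phi_\gamma(z_t)\|,\qquad V=\sum_k\E_t\|x_k-z^\dagger\|^2,\qquad \varphi(z)=\frac{\|z-z_t\|^2}{2\gamma}.
\]
For $y\in\prod_i\mathrm{dom}f_i^*\subseteq[0,C_f]^n$ define
\[
\cL(z,y)=\frac1n\sum_i\Big(y^{(i)}\big(g_i(z)+e_{t,i}\big)-f_i^*(y^{(i)})\Big)+\varphi(z).
\]
The first part is $C_f\rho$-weakly convex in $z$, and $C_f\rho\le1/(2\gamma)$. So $\cL(\cdot,y)$ is convex. Likewise $F+\varphi$ is $1/(2\gamma)$-strongly convex. Since $f_i=f_i^{**}$ is $C_f$-Lipschitz,
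\begin{equation}\label{eq:pert}
\big|\sup_y\cL(z,y)-F(z)-\varphi(z)\big|\le C_f\bar e_t\qquad\text{for all }z\in\cZ .
\end{equation}

\emph{Step 1: The primal updates.} Define $H_k$ by $\ip{H_k}z=\frac1n\sum_iy_k^{(i)}\hat G_{k,i}^\top z^{[i]}$. By Cauchy--Schwarz, $\|H_k\|^2\le\frac{C_f^2}n\sum_i\|\hat G_{k,i}\|_2^2$, so $\E_t\|H_k\|^2\le M^2$. The pair $(x_k,y_k)$ is fixed before the samples of step $k$ are drawn. Weak convexity therefore gives
\[
\E_t[\cL(x_k,y_k)-\cL(z^\dagger,y_k)]\le\E_t\Big[\ip{H_k}{x_k-z^\dagger}+\frac{\|x_k-z^\dagger\|^2}{4\gamma}+\varphi(x_k)-\varphi(z^\dagger)\Big].
\]
Since $x_0=z_t$, we have $\sum_k\varphi(x_k)\le\sum_k\varphi(x_{k+1})$ and $\sum_k\E_t\|x_{k+1}-z^\dagger\|^2\ge V-r^2$. Apply Lemma~\ref{lem:prox} to $\varphi$ restricted to $\cZ$, with $\lambda=1/\gamma$, and sum:
\begin{equation}\label{eq:primal}
\E_t\sum_k[\cL(x_k,y_k)-\cL(z^\dagger,y_k)]\le\frac{r^2}{2\eta}+\frac{r^2}{2\gamma}-\frac V{4\gamma}+\frac{K\eta M^2}2 .
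\end{equation}

\emph{Step 2: The dual updates.} Let $\varphi_i(y)=f_i^*(y)-v_{t,i}y$. The choice $y_0^{(i)}\in\partial f_i(v_{t,i})$ minimizes $\varphi_i$, so $\sum_k\varphi_i(y^{(i)}_k)\le\sum_k\varphi_i(y^{(i)}_{k+1})$. Apply Lemma~\ref{lem:prox} to $\varphi_i$, with $H=-d_{k,i}$, $\lambda=0$ and step $\alpha$. For every $y\in\mathrm{dom}f_i^*$,
\[
\sum_k\big[(y-y_k^{(i)})d_{k,i}+\varphi_i(y_k^{(i)})-\varphi_i(y)\big]\le\frac{C_f^2}{2\alpha}+\frac\alpha2\sum_kd_{k,i}^2 .
\]
By Lemma~\ref{lem:seg}, the conditional mean of $d_{k,i}$ is $\bar d_{k,i}=g_i(x_k)-g_i(z_t)$, and $v_{t,i}+\bar d_{k,i}=g_i(x_k)+e_{t,i}$. Replacing $d_{k,i}$ by $\bar d_{k,i}$ on the left adds $\sum_k(y-y_k^{(i)})(\bar d_{k,i}-d_{k,i})$. The part with $y_k^{(i)}$ has mean zero and does not depend on $y$. The part with $y$ is at most
\[
\frac{C_f^2}{2\alpha}+\frac\alpha2\Big(\sum_k(\bar d_{k,i}-d_{k,i})\Big)^2,
\]
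uniformly in $y$. Martingale increments are orthogonal, so the square has expectation at most $\sum_k\E_td_{k,i}^2$. Now average over $i$, and use Lemma~\ref{lem:seg} and $\|x_k-z_t\|^2\le2\|x_k-z^\dagger\|^2+2r^2$:
\begin{equation}\label{eq:dual}
\E_t\sup_y\sum_k[\cL(x_k,y)-\cL(x_k,y_k)]\le\frac{C_f^2}\alpha+\alpha\Gamma_B^2\sum_k\E_t\|x_k-z_t\|^2\le32\gamma M^2+\frac{V+Kr^2}{16\gamma}.
\end{equation}

\emph{Step 3: Combining the bounds.} Add (\ref{eq:primal}) and (\ref{eq:dual}) and divide by $K$. The coefficient of $V$ is negative. Since $\eta=16\gamma/K$ and $K\ge16$, the right side is at most $r^2/(8\gamma)+40\gamma M^2/K$. By convexity of $\cL(\cdot,y)$ and (\ref{eq:pert}), the left side is at least
\[
\E_t[F(z_{t+1})+\varphi(z_{t+1})]-F(z^\dagger)-\varphi(z^\dagger)-2C_f\bar e_t .
\]
Finally, strong convexity gives $F(z^\dagger)+\varphi(z^\dagger)\le F(z_t)-r^2/(4\gamma)$.
\end{proof}

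\begin{proof}[Proof of Theorem~\ref{thm:apd}]
Let $\bar D^2=\frac1T\sum_{t<T}\E\|z_{t+1}-z_t\|^2$, which is finite because the $H_k$ have bounded second moments. Let $t_0$ be the largest multiple of $q$ with $t_0\le t$. The anchor updates use fresh samples, so the increments of $e_{\cdot,i}$ after $t_0$ have conditional mean zero. By Lemma~\ref{lem:seg},
\[
\E\bar e_t^2\le\frac1n\sum_i\E e_{t,i}^2\le\frac{\sigma_0^2}N+\frac{\Gamma^2}b\sum_{\tau=t_0}^{t-1}\E\|z_{\tau+1}-z_\tau\|^2 .
\]
Each $\tau$ occurs for at most $q$ values of $t$. Jensen's and Young's inequalities give
\[
\frac{2C_f}T\sum_{t<T}\E\bar e_t\le\frac{2C_f\sigma_0}{\sqrt N}+2C_f\Gamma\bar D\sqrt{\frac qb}\le\frac{2C_f\sigma_0}{\sqrt N}+\frac{\bar D^2}{2\gamma}+\frac{2\gamma C_f^2\Gamma^2q}b .
\]
Average Lemma~\ref{lem:desc} over $t$. The terms $\bar D^2/(2\gamma)$ cancel, leaving
\[
\E\|\nabla\Phi_\gamma(z_{\bar t})\|^2\le\frac{8\Delta}{\gamma T}+\frac{320M^2}K+\frac{16C_f\sigma_0}{\gamma\sqrt N}+\frac{16C_f^2\Gamma^2q}b .
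\]
Each term is at most $\epsilon^2/4$.

The number of iterations is at most $\lceil n/S\rceil\big(2TK+T\lceil b/B\rceil+\lceil T/q\rceil\lceil N/B\rceil\big)$. We have
\[
b+\frac Nq=O\Big(\frac{C_f^2\Gamma^2}{\epsilon^2}+\frac{C_f^2\Gamma\sigma_0}{\gamma\epsilon^3}\Big)\qquad\text{and}\qquad\frac{\Gamma^2}B\le\Gamma_B^2 .
\]
Substitution gives the stated bound, whose middle term pays for the first anchors.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ncvx}}\label{app:ncvx}

\begin{proof}
Let $w_t^\dagger$ be the proximal point of $L$ at $w_t$, and let $r_t=\|w_t^\dagger-w_t\|=\gamma\|\nabla L_\gamma(w_t)\|$. The proximal objective is $(1/\gamma-\rho)$-strongly convex, so $L(w_t)-L(w_t^\dagger)\ge(1/\gamma-\rho/2)r_t^2$. Lemma~\ref{lem:sub} then gives
\[
\ip{\bar G_t}{w_t^\dagger-w_t}\le-\Big(\frac1\gamma-\rho\Big)r_t^2+\beta_t\le-\frac\gamma2\|\nabla L_\gamma(w_t)\|^2+\beta_t .
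\]
Also $L_\gamma(w_{t+1})\le L(w_t^\dagger)+\|w_t^\dagger-w_t+\eta\hat G_t\|^2/(2\gamma)$. Expanding the square,
\[
\E L_\gamma(w_{t+1})\le\E L_\gamma(w_t)-\frac\eta2\E\|\nabla L_\gamma(w_t)\|^2+\frac\eta\gamma\E\beta_t+\frac{8\eta^2C^2}\gamma .
\]
Sum over $t$ and use $\inf L\le L_\gamma\le L$:
\[
\E\|\nabla L_\gamma(w_{\bar t})\|^2\le\frac{2\Delta}{\eta T}+\frac{2\cdot2^{-J/2}\bar R}\gamma+\frac{16\eta C^2}\gamma .
\]
Each term is at most $\epsilon^2/3$. The cost per iteration follows from Lemma~\ref{lem:tail}.
\end{proof}

We now pass to the lifted objective, with squared norm $\|w\|^2+|s'|^2+\|s\|_2^2/n_+$.

\begin{lem}\label{lem:lift}
Let Assumption~\ref{asm:pair} hold and let $\gamma\le\theta_0\theta_1/(2\rho)$. From the $n_++n_-$ scores at $w\in\cW$ one can compute a point $z(w)=(w,s'(w),s(w))$ with
\[
\|\nabla F^{\rm lift}_\gamma(z(w))\|\le\big(2+\sqrt{1+2C^2}\big)\|\nabla L_\gamma(w)\| .
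\]
\end{lem}
\begin{proof}
Let $s^{(i)}(w)$ be the $k_2$-th largest of $(\ell_{ij}(w))_j$, and let $\bar\ell_i(w)$ be the mean of the $k_2$ largest. Let $s'(w)$ be the $k_1$-th largest of $(\bar\ell_i(w))_i$. These functions are $C$-Lipschitz, so $z(\cdot)$ is $\sqrt{1+2C^2}$-Lipschitz.

For reals $a_j$, the function $s+\frac1k\sum_j[a_j-s]_+$ is minimized at the $k$-th largest $a_j$, where it equals the mean of the $k$ largest. Applying this twice shows that $z(w)$ minimizes $F^{\rm lift}$ for fixed $w$, with value $L(w)$. Hence $z(w^\dagger)$ minimizes $F^{\rm lift}(\tilde w,s',s)+\|\tilde w-w\|^2/(2\gamma)$ over all variables.

The function $F^{\rm lift}$ is $\rho/(\theta_0\theta_1)$-weakly convex. It follows that $\xi=(\nabla L_\gamma(w),0,0)\in\partial F^{\rm lift}(z(w^\dagger))$, so $\nabla F^{\rm lift}_\gamma(z(w^\dagger)+\gamma\xi)=\xi$. To conclude, use that $\nabla F_\gamma^{\rm lift}$ is $1/\gamma$-Lipschitz and $\|z(w)-z(w^\dagger)\|\le\sqrt{1+2C^2}\,\gamma\|\xi\|$.
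\end{proof}

\subsection{Lower Bound}\label{app:lb}

The instance is a chain of $m=\Theta(1/\epsilon)$ links. Each link has a hidden descent direction, which becomes visible only at points correlated with a hidden sign vector. Learning that sign vector takes $\Omega(n/\epsilon^4)$ queries. Notation in this section is local, and all norms are Euclidean.

\subsubsection{The unscaled instance}

Let $d=n/2$. Fix positive integers $m,D$ and reals $\Lambda\ge16$, $\nu>0$. The variable is $u=(u_0,u_1,\dots,u_m)\in\R^d\times(\R^D)^m$. Put $p=\sqrt d\,u_0$. The domain is
\[
\cU_0=\{u:\ p\in[-1,1]^d,\ \|u_k\|\le8\Lambda\text{ for }1\le k\le m\}.
\]
The hidden parameters are sign vectors $\kappa_k\in\{\pm1\}^d$ and unit vectors $\xi_k\in\R^D$, for $1\le k\le m$. Write
\[
t_k=\ip{\xi_k}{u_k},\qquad c_k=\ip{\kappa_k}p/d .
\]
Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,[|r|-1]_+\}$. Define $\chi$ by $\chi(0)=0$, with $\chi'$ continuous, equal to $0$ outside $[\frac14,3]$, equal to $1$ on $[\frac12,2]$, and linear on the two remaining intervals. Then $0\le\chi\le3$. Let
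\[
Q_k=\{t\in\R^m:\ t_j\ge4\Lambda\text{ for }j<k,\ t_k\le2\},\qquad\omega_k(t)=\big[1-\dist(t,Q_k)^2/\Lambda^2\big]_+^2 .
\]
Note that $\omega_k$ depends only on $t_1,\dots,t_k$. A sample is a standard Gaussian array $\zeta\in\R^{m\times d}$. Set
\begin{align*}
\phi_i(u;\zeta)&=p_i-\sum_{k=1}^m\omega_k(t)(\kappa_{k,i}+\nu\zeta_{k,i}),\qquad 1\le i\le d,\\
H(u)&=-\frac1{2d}\sum_{i=1}^dp_i-\sum_{k=1}^m\psi(t_k)-\sum_{k=1}^m\omega_k(t)\,\chi\Big(c_k+\frac{t_k}{16}\Big).
\end{align*}
The first $d$ components have outer function $[\cdot]_+$ and inner function $\phi_i(u)=\E\phi_i(u;\zeta)$. The other $d$ have the identity as outer function and the noiseless inner function $H$. The objective is
\[
F_0(u)=\frac1{2d}\sum_{i=1}^d[\phi_i(u)]_++\frac12H(u).
\]

\begin{lem}[Regularity]\label{lem:reg}
The $\omega_k$ have disjoint closed supports, and $\|\nabla\omega_k\|\le2/\Lambda$. There is an absolute constant $A\ge1$ such that $\phi_i$ and $H$ have $A$-Lipschitz gradients of norm at most $\sqrt d+\sqrt m+A$. Also $F_0(0)-\inf_{\cU_0}F_0\le5\Lambda m$.
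\end{lem}
\begin{proof}
For $k<l$, we have $t_k\le2+\Lambda$ on the support of $\omega_k$, and $t_k\ge3\Lambda$ on the support of $\omega_l$. With $r=\dist(t,Q_k)/\Lambda\le1$, we have $\|\nabla\omega_k\|=4r(1-r^2)/\Lambda\le2/\Lambda$.

The set $Q_k$ is convex, so $\dist(\cdot,Q_k)^2$ has a $2$-Lipschitz gradient, of norm at most $2\Lambda$ on the support of $\omega_k$. Hence $\nabla\omega_k$ is $12/\Lambda^2$-Lipschitz. The linear maps $u\mapsto t$ and $u\mapsto c_k$ have norm $1$, and $\chi$ is bounded with a bounded Lipschitz derivative. So each $\omega_k(t)$ and each $\omega_k(t)\chi(c_k+t_k/16)$ has a bounded Lipschitz gradient in $u$, with absolute constants. Near any point at most one $k$ contributes, so the same constants hold for the sums over $k$. The separable sum $\sum_k\psi(t_k)$ has a $1$-Lipschitz gradient of norm at most $\sqrt m$. The linear terms of $\phi_i$ and $H$ have gradients of norm $\sqrt d$ and $1/2$.

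Finally, $F_0(0)\le\frac12$, and $F_0\ge-\frac12(\frac12+8\Lambda m+3)$ on $\cU_0$.
\end{proof}

\begin{lem}[Descent direction]\label{lem:dir}
Let $u\in\cU_0$ have $t_m<4\Lambda$. Then there is $e$ with $\|e\|\le1$ and $u+e\in\cU_0$ such that the directional derivative satisfies $F_0'(u;e)\le-1/128$.
\end{lem}
\begin{proof}
Let $k$ be the first index with $t_k<4\Lambda$. We use two feasible directions of norm at most $1$. Direction $e_1$ moves $u_k$ with velocity $(8\Lambda\xi_k-u_k)/(16\Lambda)$, and increases $t_k$ at rate at least $1/4$. Direction $e_2$ moves $p$ with velocity $(\kappa_k-p)/2$, and increases $c_k$ at rate $(1-c_k)/2$.

Suppose $|t_k|\ge2$, so that $\psi'(t_k)=1$. By Lemma~\ref{lem:reg} and $\chi'\ge0$, the right derivative of $2F_0$ in $t_k$ is at most $-1+2/\Lambda+6/\Lambda\le-1/2$. Hence $F_0'(u;e_1)\le-1/16$.

Suppose $|t_k|<2$. Then $t\in Q_k$, and this remains true for small moves along $e_1$ or $e_2$. So $\omega_k=1$ and the other $\omega_j$ vanish along these moves. For $|p_i|\le1$,
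\[
[p_i-\kappa_{k,i}]_+-\frac{p_i}2=\frac{1-\kappa_{k,i}}2-\frac{\kappa_{k,i}p_i}2 .
\]
Along these moves we therefore have
\[
2F_0=\text{const}-\frac{c_k}2-\psi(t_k)-\chi\Big(c_k+\frac{t_k}{16}\Big).
\]
If $c_k\le5/8$, then $2F_0'(u;e_2)\le-3/32$. Otherwise $c_k+t_k/16\in[\frac12,2]$, where $\chi'=1$, and $2F_0'(u;e_1)\le-1/64$.
\end{proof}

\begin{lem}[Slow progress]\label{lem:info}
Let $W=\lfloor10^{-4}d\nu^2\rfloor\ge1$. Suppose $d\ge5000$, $\ln(W+1)\le d/256$, and $D\ge640\Lambda^2m(mW+1)$. Draw all $\kappa_k$ and $\xi_k$ independently and uniformly. Then any algorithm with at most $mW/2$ queries outputs a point with $|t_m|<1$, with probability at least $4/5$.
\end{lem}
\begin{proof}
Condition on the algorithm's random seed. We compare the real interaction with an ideal one.

\emph{Step 1: The ideal interaction.} Define the \emph{$k$-truncated} functions by replacing $t_j$ with $0$ for all $j\ge k$, and deleting the terms of index at least $k$ from the last sum in $H$. In these functions $\omega_j\equiv0$ for $j>k$. So a $k$-truncated answer depends only on the parameters and noise of links $j<k$, and on at most one number $\kappa_{k,i}+\nu\zeta_{k,i}$.

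The ideal oracle keeps a phase $k$, initially $1$. When a point $u$ is submitted, as a query or as the output, the oracle increments $k$ for as long as $k\le m$ and $c_k(u)>1/8$. If $k$ reaches $m+1$, the algorithm \emph{wins} and the interaction stops. Otherwise the query is answered with the $k$-truncated functions.

Suppose that $c_k(u)\le1/8$ and $|t_j(u)|<1$ for all $j\ge k$. Then the following hold near $u$:
\begin{itemize}
\item $\psi(t_j)=0$ for $j\ge k$;
\item $\omega_k$ does not depend on $t_k$, and $\omega_j=0$ for $j>k$;
\item $\chi(c_k+t_k/16)=0$, because $1/8+1/16<1/4$.
\end{itemize}
So the true and the $k$-truncated values and gradients agree at $u$.

\emph{Step 2: Hidden directions are not guessed.} The ideal interaction does not use $\xi_j$ until the phase exceeds $j$. For a block $u_j$ independent of $\xi_j$, Chebyshev's inequality gives $\Pr(|t_j|\ge1)\le64\Lambda^2/D$. Take a union bound over $j$ and over the at most $mW+1$ submitted points. With probability at least $9/10$, for every $j$, each point submitted while the phase is at most $j$ has $|t_j|<1$.

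\emph{Step 3: Most phases are long.} Call phase $k$ \emph{short} if it is entered and then left after at most $W$ answers. Condition on all parameters and noise of links $j<k$. These determine the interaction up to the entry into phase $k$, and they are independent of $\kappa_k$ and of the noise of link $k$.

Suppose phase $k$ is entered. Continue with $k$-truncated answers for $W$ queries, without testing $c_k$, and pad with fixed queries if the algorithm stops. This produces $W+1$ points, counting the one pending at entry. Let $E$ be the event that one of them has $c_k>1/8$. A short phase implies $E$.

Let $P$ be the joint law of $\kappa_k$ and the numbers $\kappa_{k,i}+\nu\zeta_{k,i}$ used in these answers. Let $P_0$ be the corresponding law when the numbers are replaced by $\nu\zeta_{k,i}$. Each new number adds $1/(2\nu^2)$ to the Kullback--Leibler divergence, and a repeated number adds nothing. By the chain rule, $\mathrm{KL}(P\|P_0)\le W/(2\nu^2)$.

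Under $P_0$ the points are independent of $\kappa_k$. Since $p\in[-1,1]^d$, Hoeffding's inequality gives
\[
P_0(E)\le(W+1)e^{-d/128}\le e^{-d/256}.
\]
By data processing, $\mathrm{KL}(P\|P_0)\ge P(E)\ln(1/P_0(E))-\ln2$. Thus
\[
P(E)\le\frac{256}d\Big(\frac W{2\nu^2}+\ln2\Big)\le\frac1{20}.
\]
The expected number of short phases is therefore at most $m/20$. Winning with at most $mW/2$ answers requires at least $m/2$ short phases. By Markov's inequality, this has probability at most $1/10$.

\emph{Step 4: Conclusion.} With probability at least $4/5$, the algorithm does not win and the event of Step 2 holds. By Step 1 and induction on the queries, the real and ideal interactions then coincide. The output is submitted in a phase at most $m$, so it has $|t_m|<1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
Choose
\[
\lambda=512A\epsilon,\qquad\nu=\frac{A\sigma_0}{\lambda^2},\qquad\Lambda=\frac{2\sigma_0}{\sigma_1\lambda},\qquad m=\Big\lfloor\frac{A\Delta}{5\lambda^2\Lambda}\Big\rfloor=\Big\lfloor\frac{\sigma_1\Delta}{5120\,\sigma_0\epsilon}\Big\rfloor ,
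\]
and take $D$ as in Lemma~\ref{lem:info}. For small $\epsilon$ we have $\Lambda\ge16$ and $m,W\ge1$. Let $\cU=\lambda\cU_0$, and let each interval for $s^{(i)}$ be $\{0\}$. Replace every inner sample function $g(u;\zeta)$ by $(\lambda^2/A)g(u/\lambda;\zeta)$. The outer functions are positively homogeneous, so $F(u)=(\lambda^2/A)F_0(u/\lambda)$.

The outer functions are convex, non-decreasing and $1$-Lipschitz. Lemma~\ref{lem:reg} gives the other assumptions:
\begin{itemize}
\item The inner functions have $1$-Lipschitz gradients, so they are $1$-weakly convex.
\item Their gradients have norm at most $512\epsilon(\sqrt d+\sqrt m+A)$. This is at most $C_g$ when $c''$ and $\epsilon$ are small.
\item The value variance is at most $(\lambda^2\nu/A)^2=\sigma_0^2$, and the gradient variance is at most $(2\lambda\nu/(A\Lambda))^2=\sigma_1^2$.
\item The initial gap is at most $5\lambda^2\Lambda m/A\le\Delta$.
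\end{itemize}

For small $\epsilon$ we have $W+1\le d\epsilon^{-5}$. So the conditions on $d$ in Lemma~\ref{lem:info} hold when $n\ge c'\log(1/\epsilon)$, for a large absolute constant $c'$. Moreover $mW/2\ge c\,n\sigma_0\sigma_1\Delta/\epsilon^5$ for an absolute constant $c>0$. By Lemma~\ref{lem:info} and averaging, there are fixed $(\kappa_k,\xi_k)_k$ for which the output $\hat u$ has $|t_m(\hat u/\lambda)|<1$ with probability at least $4/5$.

Suppose that such a $\hat u$ had $\|\nabla\Phi_{1/2}(\hat u)\|\le2\epsilon$. Its proximal point would satisfy $\|u^\dagger-\hat u\|\le\epsilon\le\lambda$, so $t_m(u^\dagger/\lambda)<2$. Lemma~\ref{lem:dir} then gives a feasible direction $e$ at $u^\dagger$ with $\|e\|\le1$ and
\[
F'(u^\dagger;e)\le-\frac\lambda{128A}=-4\epsilon .
\]
But the optimality of $u^\dagger$ gives $F'(u^\dagger;e)\ge\ip{\nabla\Phi_{1/2}(\hat u)}e\ge-2\epsilon$. This contradiction proves the theorem.
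\end{proof}

\end{document}
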